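# How Many Joint Goals Does Task Generalisation Need? A Sharp Bound for Smoothed Tasks in Deterministic Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic environment, a multi-agent world value function solves new goal-reaching tasks without further learning. It does so by storing a value for every joint goal, of which $n$ agents with $k$ goals have up to $k^n$. We determine how many are needed if a small probability of failure is allowed. Suppose each goal is desirable or undesirable, and is desirable with probability at least $p$ whatever the status of the others. For $n\le m\le k$, we prove that $\binom mn$ joint goals per joint state give exactly optimal values and behaviour from any given start, except with probability at most $\Pr[\mathrm{Bin}(m,p)<n]$. One table serves every $p$ and every such distribution, however correlated, and it can be learnt without building the full table. In a two-row grid world with a small step cost, no table of this size does better as $k\to\infty$. For uniformly random tasks and a fixed failure probability, the worst-case size is therefore $4^{n\pm O(\sqrt n)}$. Two agents need at most 91 joint goals per state to solve 99.9% of tasks, however many goals there are.

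## 1 Introduction

A team of warehouse robots works in the same building every day, while the shelves that need attention keep changing. Rosen et al. (2024) show that such a team need only learn once. They extend world value functions (WVFs) (Nangue Tasse et al., 2020) to cooperative multi-agent reinforcement learning, and prove that under deterministic dynamics the WVF of one task yields an optimal policy for any other choice of terminal rewards.

The price is a value for every joint goal. Rosen et al. reduce this using symmetry, but $n$ interchangeable agents on distinct goals still leave $\binom kn$ joint goals. Related work does not remove this cost. Terrés-Caballero & van Hoof (2026) reduce the number of base tasks needed for single-agent composition, but keep a slice for every goal. Zhao & Li (2026) show that composing policies separately for each agent can be worse than every policy in the library. Indeed, a table that must be exact on every task may need all $\binom kn$ entries, since a task can make any $n$ goals the only desirable ones.

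In this work we ask how much of the WVF is needed to be exact on most tasks, and we find the sharp worst-case trade-off. For tasks specified by which goals are desirable, each with conditional probability at least $p$, keeping $\binom mn$ joint goals per state gives failure probability at most $\Pr[\mathrm{Bin}(m,p)<n]$. The retained entries are closed along optimal paths. Errors therefore do not accumulate over an episode, and the table can be learnt by local backups. A corridor attains the bound in the limit of many goals. We also give a lower bound in bits that applies to any representation.

The closest earlier results come from two other areas. At a fixed state, choosing the best joint goal amounts to evaluating a monotone decision list of width $n$. Lovett et al. (2020) prove that a width-$n$ decision list can be cut to $(2+\frac1n\log\frac1\delta)^{O(n)}$ rules with error $\delta$ on uniform inputs, which is optimal up to the constant in the exponent. Their theorem allows negated variables, which ours does not. For monotone lists we obtain the exact worst-case error, with one sublist that also works for correlated inputs. Our corridor adapts their threshold example.

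Our selection rule is the exterior-algebra construction of weighted representative families (Lovász, 1977; Frankl, 1982; Fomin et al., 2016). Its known guarantee covers tasks with at most $m-n$ undesirable goals, whereas a uniformly random task has about $k/2$. Our main technical result is that the same family remains effective in this regime, with a sharp error that does not depend on $k$.

## 2 Background

We use the setting of Rosen et al. (2024). There are $n$ agents, a centralised controller, finite joint state and action spaces $\mathcal S$ and $\mathcal A$, and deterministic dynamics $\mathcal P$. Agent $i$ terminates on entering a goal $g^i\in\mathcal G^i$, receives a task-dependent terminal reward, and remains there. All other rewards sum to a task-independent background reward $R_B(\mathbf s,\mathbf a)$. Returns are undiscounted. The set $\mathcal G$ of joint goals consists of the joint states in which every agent has terminated. As usual for shortest path problems, some joint goal is reachable from every state, and every cycle outside $\mathcal G$ has negative reward.

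A task is a set $X\subseteq[k]=\{1,\dots,k\}$ of active *orders*. Order $j$ offers agent $i$ a known reward $\rho^i(g^i,j)$ for terminating at $g^i$, and $\rho^i(g^i,0)$ is a default reward. Each agent receives its best offer:

$$\hat R^i_X(g^i)=\max_{j\in X\cup\{0\}}\rho^i(g^i,j),\qquad r_X(\mathbf g)=\sum_{i=1}^n\hat R^i_X(g^i).$$

We call the environment together with $\rho$ a *world*. The main example is that of *Boolean tasks*, used in the experiments of Rosen et al. There are $k$ goal locations, and location $j$ pays $10$ if $j\in X$ and $-10$ otherwise. In general, agents may be heterogeneous and may share goals. Since each agent uses at most one order,

$$r_X(\mathbf g)=\max_{S\subseteq X,\ |S|\le n}r_S(\mathbf g).\tag{1}$$

Let $v(\mathbf s,\mathbf g)$ be the largest background return of a path from $\mathbf s$ to $\mathbf g$, or $-\infty$ if there is no path. We call a path attaining it *optimal*. On reachable joint goals, $v$ is the state WVF of the background task. Splitting a return into its background and terminal parts gives the transfer formula of Rosen et al.:

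$$V^*_X(\mathbf s)=\max_{\mathbf g\in\mathcal G}\{v(\mathbf s,\mathbf g)+r_X(\mathbf g)\}-\sum_{i:\,s^i\in\mathcal G^i}\hat R^i_X(s^i).\tag{2}$$

**Definition 1.** *A pruned WVF stores, at each $\mathbf s\notin\mathcal G$, a nonempty set $\mathcal L(\mathbf s)$ of reachable joint goals. With each it stores $v(\mathbf s,\mathbf g)$ and the first action of an optimal path. Its width is $\max_{\mathbf s}|\mathcal L(\mathbf s)|$. Its greedy controller plays, at each step, the action of a goal in $\mathcal L(\mathbf s)$ that maximises $v(\mathbf s,\mathbf g)+r_X(\mathbf g)$.*

*It solves $X$ from $\mathbf s$ if (2) remains true with $\mathcal L(\mathbf s)$ in place of $\mathcal G$, and the greedy controller earns $V^*_X(\mathbf s)$ however ties are broken.*

**Definition 2.** *Let $0<p<1$. A task distribution $\mu$ is $p$-smooth if $(1-p)\,\mu(X\cup\{j\})\ge p\,\mu(X)$ whenever $j\notin X$. Equivalently, each order is active with probability at least $p$ given the status of all the others.*

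We write $\mu_p$ for the distribution with independent orders of probability $p$. Any product distribution with probabilities at least $p$ is $p$-smooth, and so is any mixture of $p$-smooth distributions. In particular, we may draw a task from an arbitrary distribution and then flip each order independently with probability $p\le1/2$. Throughout, we write

$$\beta(m)=\Pr[\mathrm{Bin}(m,p)<n]=\sum_{d=0}^{n-1}\binom md p^d(1-p)^{m-d}.$$

## 3 Task Generalisation via Pruned World Value Functions

Fix $m$ with $n\le m\le k$. Larger $m$ can be handled by adding independent orders that offer only the default reward. All proofs are in the appendix.

### 3.1 Pruning a Ranked List

We first consider a list $S_1,S_2,\dots$ of finitely many subsets of $[k]$, each of size at most $n$, with repetitions allowed. The aim is to retain the first set contained in a random task.

Let $K$ be the field of rational functions over $\mathbb Q$ in indeterminates $\tau_{jb}$, where $1\le b\le m<j\le k$. Let $e_1,\dots,e_k$ be the standard basis of $K^k$, and set

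$$u_j=e_j\quad(j\le m),\qquad u_j=\sum_{b=1}^m\tau_{jb}e_b\quad(j>m).$$

Thus the $u_j$ are generic vectors in an $m$-dimensional space. For $|T|=n$, let $u_T$ be the wedge product of the $u_j$ with $j\in T$, in increasing order. Concretely, $u_T$ lists the $\binom mn$ maximal minors of these $n$ vectors. Put

$$W(S)=\operatorname{span}_K\{u_T:S\subseteq T\subseteq[k],\ |T|=n\}.$$

**Definition 3.** *Index $t$ is kept if $W(S_t)\not\subseteq\sum_{t'<t}W(S_{t'})$. A set $X\subseteq[k]$ is missed if it contains some $S_t$ and the first such index is not kept.*

Each kept index increases the dimension of a subspace of a $\binom mn$-dimensional space. Hence at most $\binom mn$ indices are kept.

**Theorem 1.** *For every list of sets of size at most $n$, every $p\in(0,1)$ and every $p$-smooth distribution $\mu$,*

$$\Pr_{X\sim\mu}[X\text{ is missed}]\le\beta(m).$$

As $p\to1$ we have $\beta(m)=O((1-p)^{m-n+1})$. Taking $\mu=\mu_p$ therefore shows that no set omitting at most $m-n$ orders is missed. This limiting case is the classical guarantee for representative families.

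### 3.2 Task Generalisation

We now form such a list at every joint state.

**Definition 4.** *A rule at $\mathbf s$ is a pair $(\mathbf g,S)$ with $\mathbf g$ reachable from $\mathbf s$, $S\subseteq[k]$ and $|S|\le n$. Its score is $v(\mathbf s,\mathbf g)+r_S(\mathbf g)$. List the rules by decreasing score, breaking ties by a fixed ordering of pairs that does not depend on $\mathbf s$. Let $\mathcal B(\mathbf s)$ be the rules kept by Definition 3, and let $\mathcal L_m(\mathbf s)$ be the set of their joint goals.*

By (1), the first rule with $S\subseteq X$ names an optimal joint goal for $X$. Theorem 1 therefore controls the error at the start state. Later states depend on the task, so the theorem cannot simply be applied again. The next lemma makes that unnecessary.

**Lemma 1.** *Let $\mathbf s\notin\mathcal G$ and $(\mathbf g,S)\in\mathcal B(\mathbf s)$. If $\mathbf a$ begins an optimal path from $\mathbf s$ to $\mathbf g$, then $(\mathbf g,S)\in\mathcal B(\mathcal P(\mathbf s,\mathbf a))$.*

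**Theorem 2.** *In every world of Section 2, $\mathcal L_m$ has width at most $\binom mn$. For every start state $\mathbf s\notin\mathcal G$, every $p\in(0,1)$ and every $p$-smooth distribution $\mu$,*

$$\Pr_{X\sim\mu}[\mathcal L_m\text{ solves }X\text{ from }\mathbf s]\ge1-\beta(m).$$

The bound does not depend on the number of goals, the episode length or the reward scale, and the table is built without knowing $p$ or $\mu$. For example, $n=2$, $p=1/2$ and $m=14$ give width at most $91$ and failure probability at most $15/2^{14}<0.001$. With 100 goal locations, the full table has 4950 pairs of distinct goals even after using homogeneity.

### 3.3 Learning a Pruned WVF

Definition 4 refers to the full WVF, but a learner never needs to store it. After each transition, it backs up the rules held at the next state, merges them with those at the current state, and prunes using its current estimates. Algorithm 1 in the appendix gives the details.

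**Theorem 3.** *Run Algorithm 1 on any sequence of transitions from a task with known terminal rewards, and let $\mathbf s\notin\mathcal G$.*

*(i) After every update, $\mathbf s$ holds at most $\binom mn$ entries.*

*(ii) Let $(\mathbf g,S)\in\mathcal B(\mathbf s)$. Suppose the transitions of an optimal path from $\mathbf s$ to $\mathbf g$ have occurred in reverse order, not necessarily consecutively. From then on, $\mathbf s$ holds this rule with value $v(\mathbf s,\mathbf g)$ and the first action of an optimal path.*

*(iii) Once this has happened for every rule in $\mathcal B(\mathbf s)$, the state holds no other rule.*

The condition in (ii) is the usual one under which one-step backups carry an exact value along a path in the full table. Pruning does not delay the entries that are ultimately retained.

## 4 Lower Bounds

Theorem 2 is sharp in a grid world of the kind used by Rosen et al. Agents move in the cardinal directions, cannot share a cell or pass through each other, and terminate by staying on a goal. Each non-terminal step costs an agent $c$.

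The *corridor* has cells $(x,y)$ with $-2n\le x\le k$ and $y\in\{0,1\}$. Goal $j$ is at $(j,1)$, and agent $i$ starts at $(-2i,0)$. We use Boolean tasks and require $0<c\le20/k$. The step cost $0.01$ of Rosen et al. is allowed for $k\le2000$.

**Theorem 4.** *Let $n\le m\le k$ and $X\sim\mu_p$. In the corridor, every pruned WVF of width at most $\binom mn$ infers an incorrect value at the start state with probability at least $\beta(m)-\beta(k)$.*

Since $\beta(k)\to0$ as $k\to\infty$, the best failure probability that width $\binom mn$ can guarantee over all worlds is exactly $\beta(m)$. Among $p$-smooth distributions, independent orders are the worst case, and knowing the distribution does not improve the guarantee.

**Corollary 1.** *For $0<\delta<1$, let $M(n,p,\delta)$ be the least width that guarantees failure probability at most $\delta$ in every world, from each start state and under each $p$-smooth distribution. If $m\ge n$ is the least integer with $\beta(m)\le\delta$, then*

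$$\binom{m-1}n<M(n,p,\delta)\le\binom mn.$$

*In particular, fix $\delta$ and let $\zeta$ be the $(1-\delta)$-quantile of the standard normal distribution. As $n\to\infty$,*

$$M(n,\tfrac12,\delta)=\Theta\!\left(4^n\,2^{\zeta\sqrt{2n}}/\sqrt n\right).$$

Theorem 4 concerns tables and the values they infer. In general worlds, a similar bound applies to any representation, even if only an optimal action is required.

**Theorem 5.** *Let $n\le m\le k$ and $0\le4\delta\le\beta(m)-\beta(k)$. There is a family of two-step worlds with $n$ agents, $k$ goals and Boolean tasks with the following property. Suppose each world is encoded in $\ell$ bits, and a fixed decoder maps the encoding and a task to an initial joint action. If in every world this action is optimal with probability at least $1-\delta$ over $X\sim\mu_p$, then $\ell\ge\frac16\binom mn$.*

For uniform tasks, fixed $\delta\in(0,1/4)$ and sufficiently many goals, this gives $\ell\ge4^{n-O(\sqrt n)}$.

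## 5 Conclusion

In deterministic worlds with smooth task distributions, the number of joint goals needed per state is bounded independently of the number of goals. Width $\binom mn$ has worst-case failure probability exactly $\Pr[\mathrm{Bin}(m,p)<n]$, and a table meeting this guarantee can be learnt directly. Exponential dependence on team size is unavoidable in general.

We have not reduced the joint state or action spaces, and we make no claim about running time. The guarantee holds for each start state separately. Stochastic dynamics, and orders whose activation lowers a reward, are not covered.

## A Appendix

### A.1 Proofs & Supporting Lemmas

#### A.1.1 Pruning a Ranked List

The proof finds a large ideal that contains no nonzero vector supported on the missed sets, and then compares dimensions. Counting after a generic change of basis is in the spirit of algebraic shifting (Kalai, 2002).

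Let $E$ be the exterior algebra of $K^k$, with basis $\{e_X:X\subseteq[k]\}$ and graded by $|X|$. For a family $\mathcal F$ of sets, write $E[\mathcal F]=\operatorname{span}\{e_X:X\in\mathcal F\}$. An *up-set* is a family closed under taking supersets. If $\mathcal U$ is an up-set, then $E[\mathcal U]$ is a graded ideal.

Define a second basis of $K^k$ by $f_b=e_b$ for $b\le m$ and $f_j=e_j-u_j$ for $j>m$. Let $f_Y$ denote the corresponding wedge products, and put

$$N=\operatorname{span}\{f_Y:|Y\cap[m]|<n\}.$$

This graded subspace contains every element of degree less than $n$. It is closed under multiplication by $f_j$ for $j>m$. Moreover,

$$e_T-u_T\in N\qquad\text{when }|T|=n.\tag{3}$$

To see this, substitute $e_j=u_j+f_j$ for $j>m$ and expand. Every term other than $u_T$ has fewer than $n$ factors from the span of $f_1,\dots,f_m$.

The first lemma carries a linear dependence to all higher degrees. It does so by differentiating in the generic parameters, a device also used for generic hyperplane restrictions (Green, 1998).

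**Lemma 2.** *Let $J=E[\mathcal U]$ for an up-set $\mathcal U$. If $|X|\ge n$ and $e_X\in J+N$, then $e_{X'}\in J+N$ for every $X'\supseteq X$.*

*Proof.* It suffices to show that $f_j\wedge e_X\in J+N$ for every $j$. The $f_j$ form a basis, so the same then holds for every $e_j\wedge e_X$, and we may add elements one at a time.

Let $d=|X|$ and write $e_X=h+y$, with $h\in J$ and $y\in N$ both of degree $d$. For $j>m$ the claim is immediate, because multiplication by $f_j$ preserves both $J$ and $N$.

Fix $b\le m$. Let $\partial_{jb}$ differentiate coefficients in the $e$-basis with respect to $\tau_{jb}$. This operator preserves $J$ and obeys the product rule for $\wedge$. It sends $f_j$ to $-f_b$ and every other $f_{j'}$ to zero. Hence, for $j>m$,

$$f_j\wedge\partial_{jb}f_Y=\begin{cases}f_b\wedge f_Y&\text{if }j\in Y,\\0&\text{otherwise.}\end{cases}$$

In the first case, the sign from differentiation cancels the sign from exchanging the factors $f_j$ and $f_b$.

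On elements of degree $d$, define the additive map

$$D(w)=(d-n+1)\,f_b\wedge w-\sum_{j>m}f_j\wedge\partial_{jb}w.$$

Since $J$ is an ideal preserved by each $\partial_{jb}$, we have $D(h)\in J$. For $\alpha\in K$ and $|Y|=d$, the product rule gives

$$D(\alpha f_Y)=\bigl(d-n+1-|Y\setminus[m]|\bigr)\,\alpha\,f_b\wedge f_Y-\sum_{j>m}(\partial_{jb}\alpha)\,f_j\wedge f_Y.$$

Suppose $|Y\cap[m]|<n$. The sum on the right lies in $N$. For the first term there are two cases.

- If $|Y\cap[m]|\le n-2$, then $f_b\wedge f_Y\in N$.
- If $|Y\cap[m]|=n-1$, then $|Y\setminus[m]|=d-n+1$, so the coefficient is zero.

By additivity, $D(y)\in N$. Finally, $e_X$ has constant coefficients, so

$$(d-n+1)\,f_b\wedge e_X=D(e_X)=D(h)+D(y)\in J+N.$$

As $d\ge n$ and $K$ has characteristic zero, we may divide by $d-n+1$. □

Give $E$ the bilinear form in which the $e_X$ are orthonormal. Let $f_1^*,\dots,f_k^*$ be the basis of $K^k$ dual to $f_1,\dots,f_k$. By the Cauchy–Binet formula, $\langle f^*_Y,f_{Y'}\rangle$ is $1$ if $Y=Y'$ and $0$ otherwise. Thus

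$$P=\operatorname{span}\{f^*_Y:|Y\cap[m]|\ge n\}$$

is orthogonal to $N$. It is a graded ideal, since its index sets form an up-set.

**Lemma 3.** *If $\mathcal F$ is the family of missed sets, then $P\cap E[\mathcal F]=\{0\}$.*

*Proof.* Suppose $0\ne\xi\in P\cap E[\mathcal F]$. Among the sets $X$ with $\langle\xi,e_X\rangle\ne0$, choose one for which the first index $t$ with $S_t\subseteq X$ is smallest. Let $J$ be spanned by the $e_{X'}$ such that $X'$ contains one of $S_1,\dots,S_{t-1}$. Then $\xi$ is orthogonal to both $J$ and $N$. We reach a contradiction by showing that $e_X\in J+N$.

If $|X|<n$, then $e_X\in N$. Otherwise, choose $T$ with $S_t\subseteq T\subseteq X$ and $|T|=n$. Since $X$ is missed, $t$ is not kept. So $u_T$ is a linear combination of vectors $u_{T'}$, where each $T'$ has size $n$ and contains an earlier set of the list. Applying (3) to $T$ and to each $T'$ gives $e_T\in J+N$. Lemma 2 now gives $e_X\in J+N$. □

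For a graded subspace $L\subseteq E$ with degree-$d$ part $L_d$, define

$$\nu(L)=\sum_{d=0}^k p^d(1-p)^{k-d}\dim L_d.$$

Then $\nu(E[\mathcal F])=\mu_p(\mathcal F)$ for every family $\mathcal F$, and $\nu(P)=1-\beta(m)$. To handle correlated tasks, we need the inequality of Harris (1960) for ideals that need not be spanned by monomials in a common basis. We prove it by reduction to the diagonal, a standard technique in intersection theory (Serre, 2000).

**Lemma 4.** *Any graded ideals $J_1,J_2\subseteq E$ satisfy $\nu(J_1\cap J_2)\ge\nu(J_1)\,\nu(J_2)$.*

*Proof.* Put $z=p/(1-p)$. For a graded vector space $A$, write $H(A)=\sum_dz^d\dim A_d$, so that $\nu(L)=H(L)/(1+z)^k$.

Let $A$ be a quotient of an exterior algebra by a graded ideal, and let $w\in A$ have degree one. Since $w^2=0$, multiplication by $w$ induces a surjection $A/wA\to wA$ that raises degree by one. Thus $H(wA)\le zH(A/wA)$, and

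$$H(A)\le(1+z)\,H(A/wA).\tag{4}$$

Now take the exterior algebra on $x_1,\dots,x_k,y_1,\dots,y_k$. Let $A$ be its quotient by the ideal generated by a copy of $J_1$ in the $x$ variables and a copy of $J_2$ in the $y$ variables. As a graded vector space, $A=(E/J_1)\otimes(E/J_2)$. Taking successive quotients by $x_1-y_1,\dots,x_k-y_k$ leaves $E/(J_1+J_2)$. Applying (4) $k$ times gives

$$H(E/J_1)\,H(E/J_2)\le(1+z)^k\,H(E/(J_1+J_2)).$$

After dividing by $(1+z)^{2k}$, this reads

$$(1-\nu(J_1))(1-\nu(J_2))\le1-\nu(J_1)-\nu(J_2)+\nu(J_1\cap J_2),$$

which is the claim. □

**Proof of Theorem 1.** Let $\mathcal F$ be the family of missed sets and let $\mathcal U$ be any up-set. By Lemma 3, the graded subspaces $E[\mathcal F\cap\mathcal U]$ and $P\cap E[\mathcal U]$ of $E[\mathcal U]$ intersect trivially. Together with Lemma 4, this gives

$$\mu_p(\mathcal F\cap\mathcal U)\le\mu_p(\mathcal U)-\nu(P\cap E[\mathcal U])\le\beta(m)\,\mu_p(\mathcal U).$$

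Definition 2 says that the density $\mu(X)/\mu_p(X)$ is nondecreasing under inclusion. Decomposing it into level sets, we can write it as $\sum_q\lambda_q\mathbb 1_{\mathcal U_q}$ with $\lambda_q\ge0$ and each $\mathcal U_q$ an up-set. Therefore

$$\mu(\mathcal F)=\sum_q\lambda_q\,\mu_p(\mathcal F\cap\mathcal U_q)\le\beta(m)\sum_q\lambda_q\,\mu_p(\mathcal U_q)=\beta(m).\qquad\square$$

#### A.1.2 Task Generalisation

**Proof of Lemma 1.** Let $\mathbf s'=\mathcal P(\mathbf s,\mathbf a)$. Every joint goal $\mathbf g'$ reachable from $\mathbf s'$ satisfies

$$v(\mathbf s,\mathbf g')\ge R_B(\mathbf s,\mathbf a)+v(\mathbf s',\mathbf g'),$$

with equality for $\mathbf g'=\mathbf g$. Ties are broken identically at both states. Hence every rule preceding $(\mathbf g,S)$ at $\mathbf s'$ also precedes it at $\mathbf s$. The space $W(S)$ is not contained in the sum of the preceding spaces at $\mathbf s$, so it is not contained in the smaller sum at $\mathbf s'$. □

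**Proof of Theorem 2.** The first rule is always kept and at most $\binom mn$ rules are kept, so $1\le|\mathcal L_m(\mathbf s)|\le\binom mn$.

For a task $X$, let $F(\mathbf s)=\max_{\mathbf g\in\mathcal G}\{v(\mathbf s,\mathbf g)+r_X(\mathbf g)\}$. Call a state *exact* if some goal in $\mathcal L_m$ at that state attains this maximum. Rules with $S=\emptyset$ apply to every task, so there is a first rule $(\mathbf g,S)$ with $S\subseteq X$. By (1), its score is $F(\mathbf s)$ and $\mathbf g$ attains the maximum. By Theorem 1, the start state is exact with probability at least $1-\beta(m)$.

Suppose $\mathbf s\notin\mathcal G$ is exact. Let the controller choose $\mathbf g$, play its action $\mathbf a$ and reach $\mathbf s'$. Then

$$F(\mathbf s)=R_B(\mathbf s,\mathbf a)+v(\mathbf s',\mathbf g)+r_X(\mathbf g)\le R_B(\mathbf s,\mathbf a)+F(\mathbf s')\le F(\mathbf s).$$

Equality holds throughout, and $\mathbf g\in\mathcal L_m(\mathbf s')$ by Lemma 1. So $\mathbf s'$ is exact and $R_B(\mathbf s,\mathbf a)=F(\mathbf s)-F(\mathbf s')$.

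From an exact start $\mathbf s$, the background rewards therefore telescope. No state repeats, as that would give a cycle of reward zero. The controller thus reaches a joint goal $\mathbf g'$ with background return $F(\mathbf s)-r_X(\mathbf g')$. Adding the terminal rewards collected on the way gives $V^*_X(\mathbf s)$ by (2). □

#### A.1.3 Lower Bounds

For $|X|\ge n$, let $T(X)$ consist of the $n$ smallest elements of $X$. Under $\mu_p$, each $n$-set $T$ has mass

$$q(T)=\Pr[|X|\ge n,\ T(X)=T]=p^n(1-p)^{\max T-n}.$$

These masses sum to $1-\beta(k)$. The $\binom mn$ largest belong to the subsets of $[m]$, and they sum to $\Pr[|X\cap[m]|\ge n]=1-\beta(m)$.

**Proof of Theorem 4.** Agent $i$ needs at least $j+2i+1$ moves to reach goal $j$. For any assignment of distinct goals, all agents can attain this bound together. They move right along the lower row, keeping their spacing, and each steps up and terminates in its assigned column. Hence a joint goal occupying the set $T$ has value

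$$v(\mathbf s_0,\mathbf g)=-c\,n(n+2)-c\sum_{j\in T}j$$

at the start state $\mathbf s_0$.

Up to a constant, goal $j$ therefore contributes $10-cj$ to (2) if it is desirable, and $-10-cj$ otherwise. Since $ck\le20$, every desirable goal contributes strictly more than every undesirable one. So when $|X|\ge n$, the maximum in (2) is attained only by joint goals occupying $T(X)$.

The goals in $\mathcal L(\mathbf s_0)$ occupy at most $\binom mn$ different sets, whose total mass is at most $1-\beta(m)$. The remaining sets have mass at least $\beta(m)-\beta(k)$, and on the corresponding tasks the inferred value is too small. □

**Proof of Corollary 1.** The upper bound is Theorem 2. The lower bound is trivial if $m=n$. Otherwise $\beta(m-1)>\delta$, and we apply Theorem 4 to $m-1$, with $k$ large enough that $\beta(m-1)-\beta(k)>\delta$.

For $p=1/2$, the Berry–Esseen theorem gives $\beta(m)=\Phi((2n-m)/\sqrt m)+O(n^{-1/2})$ uniformly in $m\ge n$, where $\Phi$ is the standard normal distribution function. The least admissible $m$ is thus $2n+\zeta\sqrt{2n}+O(1)$. By Stirling's formula, both $\binom{m-1}n$ and $\binom mn$ are then $\Theta(2^m/\sqrt n)$. □

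**Proof of Theorem 5.** There is one world for each function $\sigma$ from the $n$-subsets of $[k]$ to $\{0,1\}$. In the first step, each agent chooses a goal and a bit, and moves to a waiting state for that goal. In the second step, every action terminates it at that goal.

The only background reward goes to agent 1 in the first step. If the chosen goals are distinct and form the set $T$, and agent 1 chose bit $b$, the reward is

$$-\frac1k\Bigl(\sum_{j\in T}j+\mathbb 1_{b\ne\sigma(T)}\Bigr).$$

Otherwise it is $-23n$. Distinct choices return at least $-12n$, while other choices return at most $-13n$. As in Theorem 4, it follows that when $|X|\ge n$, an optimal action must choose the set $T(X)$ and the bit $b=\sigma(T(X))$.

Draw $\sigma$ uniformly, independently of $X$, and let $Z$ be its encoding. Let $\epsilon_T$ be the probability that the decoded bit of agent 1 differs from $\sigma(T)$, given $T(X)=T$. Then $\sum_Tq(T)\epsilon_T\le\delta$. The sets with $\epsilon_T\le1/4$ therefore have mass at least

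$$1-\beta(k)-4\delta\ge1-\beta(m),$$

so there are at least $\binom mn$ of them.

For each such $T$, we can estimate $\sigma(T)$ from $Z$ with error at most $1/4$, by sampling a task with $T(X)=T$ and running the decoder. Fano's inequality then bounds the mutual information by $I(\sigma(T);Z)\ge1-h_2(1/4)>1/6$, where $h_2$ is the binary entropy. The bits $\sigma(T)$ are independent, so

$$\ell\ge I(\sigma;Z)\ge\sum_TI(\sigma(T);Z)\ge\frac16\binom mn.\qquad\square$$

### A.2 Pruned Goal-Oriented Learning

An entry consists of a rule $(\mathbf g,S)$, an estimate $\hat v$ and, at states outside $\mathcal G$, a joint action.

**Algorithm 1: Pruned Goal-Oriented Learning**

Initially no state holds any entries. For each observed transition $(\mathbf s,\mathbf a,\mathbf s')$ with $\mathbf s\notin\mathcal G$:

1. Recover $R_B(\mathbf s,\mathbf a)$ by subtracting any terminal rewards from the observed team reward.
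2. If $\mathbf s'$ is a joint goal seen for the first time, give it the rules $\mathcal B(\mathbf s')$ with $\hat v=0$. These can be computed from $\rho$ without knowing the dynamics.
3. Copy each entry of $\mathbf s'$ to $\mathbf s$, adding $R_B(\mathbf s,\mathbf a)$ to its estimate and setting its action to $\mathbf a$.
4. Among entries at $\mathbf s$ with the same rule, retain one with the largest estimate.
5. Sort the entries at $\mathbf s$ by decreasing $\hat v+r_S(\mathbf g)$, with the fixed tie-breaking order. Retain those kept by Definition 3.

**Proof of Theorem 3.** Part (i) follows from step 5.

By induction, every estimate is the background return of a path to $\mathbf g$ that begins with the stored action. So $\hat v\le v(\mathbf s,\mathbf g)$, and equality implies that the action begins an optimal path.

Consider an entry for a rule in $\mathcal B(\mathbf s)$ whose estimate is exact. Since no score is overestimated, any entry sorted before it in step 5 also precedes it in the true list. Its space is not contained in the sum of the spaces of its true predecessors, so step 5 retains it. Step 4 can only replace it by another exact entry for the same rule.

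For (ii), Lemma 1 shows that the rule belongs to $\mathcal B$ at every state of the given path. It is inserted at $\mathbf g$ with its exact value. Each transition of the path, taken in reverse order, copies it one state further back with its exact value. By the previous paragraph, it stays there.

For (iii), consider an entry for a rule outside $\mathcal B(\mathbf s)$. The kept spaces in any prefix of a list have the same sum as all spaces in that prefix. So the entry's space lies in the sum of the spaces of the rules of $\mathcal B(\mathbf s)$ that truly precede it. Those rules are present with exact scores, so they also precede it in step 5, and it is discarded. □

**Remark.** Symbolic arithmetic can be avoided by replacing the $\tau_{jb}$ with independent uniform integers from $\{1,\dots,Q\}$. For each state and kept index of its true list, choose a nonzero minor certifying the dimension of the corresponding prefix. The product of these minors has degree at most $|\mathcal S|\,n\binom mn^2$. By the Schwartz–Zippel lemma, it remains nonzero except with probability at most $|\mathcal S|\,n\binom mn^2/Q$. Substitution cannot increase rank, so in that case every prefix of every true list keeps its dimension. The sets $\mathcal B(\mathbf s)$ are then unchanged, and the proof of Theorem 3 applies to the numerical spaces.
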